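\documentclass[a4paper,12pt]{scrartcl}

\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\repr}{\mathit{repr}}

\title{When Is Frege's Election System\\ Proportional in the Long Run?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the election system that Gottlob Frege proposed around 1918, candidates accumulate votes over successive elections and each winner pays the average score, rounded down. Harrenstein, Lackner and Lackner proved that this system is proportional in the long run if the number of voters is constant. We determine exactly for which sequences of electorate sizes the guarantee holds, whatever the ballots. The answer is given by an explicit quantity $V(T)$, the volatility of the first $T$ sizes: the condition $V(T)=o(T)$ is necessary and sufficient. Moreover, with $m$ candidates and any sequence of sizes, the worst-case deviation from proportionality after $T$ elections lies between $(V(T)-2)/42$ and $32mV(T)$. The lower bound persists for every cost of winning that depends only on sizes and winners and keeps scores non-negative. For electorates that never shrink, we obtain the optimal constants in the upper bound.
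\end{abstract}

\section{Introduction}

Towards the end of the German Empire, the logician Gottlob Frege drafted an election law. The typescript went unnoticed for eighty years and appeared in print only in 2000 \citep{frege}. Its guiding thought is that no vote should be wasted. A constituency elects one representative at a time, but the losers keep their votes for later elections, and only the winner has to give some of them up. Frege expected that, under stable conditions, each political direction would hold the seat for a share of the time that matches its support.

\citet{hll} turned this expectation into a theorem, under the assumption that exactly the same number of votes is cast in every election. In this paper we replace this assumption by a condition that is necessary and sufficient.

\subsection{Frege's method and the size of the electorate}

Under Frege's method, the candidate with the most accumulated votes wins and then pays a \emph{cost of winning}, the integer part of the average score. If there are always $n$ voters, this cost eventually equals $n$. From then on, one term of office is exchanged for the votes of one full election. This is the basis of Theorem~1 of \citet{hll}: if the number of voters is constant and the candidates' mean vote shares converge, then their shares of the terms of office converge to the same limits. The same authors show that proportionality can fail if the electorate doubles at every election.

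These two results leave open what happens if the electorate grows polynomially, fluctuates within a narrow band, or occasionally collapses. In such cases the cost of winning need not settle, and a vote may be spent at a time when it is worth more or less than when it was cast.

\subsection{Contributions of this paper}

We study Frege's original method, including its rounding, in the model of \citet{hll}: there is a fixed set of $m\ge2$ candidates and a fixed tie-breaking order. A candidate's \emph{quota} is the sum of his or her vote shares in the elections so far. In Section~\ref{sec:model} we define the \emph{volatility} $V(T)$ of the first $T$ electorate sizes. It adds up the relative changes in size, except that a round counts as $1$ if it is dwarfed by an earlier one. It depends neither on the ballots nor on $m$, and it equals $1$ if the size is constant.

In Section~\ref{sec:upper} we show that after $T$ elections every candidate's number of wins is within $32mV(T)$ of the quota (Theorem~\ref{thm:upper}). If the electorate never shrinks, the excess is at most $(m-1)V(T)$ and the shortfall at most $\frac m2V(T)$. Both constants are optimal, already for electorates of constant size (Theorem~\ref{thm:monotone}).

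In Section~\ref{sec:lower} we prove that for \emph{every} sequence of sizes and every $T$ some ballots force a deviation of at least $(V(T)-2)/42$ (Theorem~\ref{thm:lower}). This remains true for any other cost of winning that depends only on sizes and winners and keeps scores non-negative.

Our main result is in Section~\ref{sec:char}. The conclusion of the theorem of \citet{hll} holds for all ballots with convergent mean vote shares if and only if $V(T)=o(T)$ (Theorem~\ref{thm:main}). In that case the deviation from the quota is $o(T)$ even if the mean shares do not converge. For instance, the guarantee holds for every non-decreasing electorate of subexponential growth, and it fails for an electorate that alternates between $1000$ and $1001$ voters.

We close with a discussion in Section~\ref{sec:disc}. The proofs are collected in the appendix.

\subsection{Related work}

The closest work is that of \citet{hll}, from which we take the model, the notion of quota, and the recursion for the total score. They also introduce a \emph{modified} Frege method, which accumulates vote shares instead of votes and charges the winner~$1$. This is the greedy algorithm for the chairman assignment problem of \citet{tijdeman}. \citet{coppersmith} showed that under this algorithm no candidate falls behind by more than $\sum_{i=2}^m1/i$, which is optimal among online algorithms. \citet{cjo} recently proved that this bound is sharp even for fixed vote shares, and they studied the resulting dynamical system in depth. These results concern the modified method, in which the size of the electorate plays no role. For the original method we know of no proportionality guarantee beyond those of \citet{hll}.

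\citet{liureis} consider chairman assignment with rounds of different weights. Their assignment is computed offline and each win is counted with the weight of its round, whereas here the rule is given and all terms of office count equally. \citet{cembrano} study online apportionment, again with normalized entitlements as the input.

\section{Mathematical Formulation}\label{sec:model}

Let $C$ be a set of $m\ge2$ candidates. A \emph{size sequence} is a sequence $n_1,n_2,\dots$ of positive integers. A \emph{profile} for it consists of non-negative integers $\pi_j^t$, the votes for candidate $j$ in round $t$, such that $\sum_{j\in C}\pi_j^t=n_t$. We write $p_j^t=\pi_j^t/n_t$ for the vote shares.

Let $x_j^t$ be the score that $j$ retains after round $t$, with $x_j^0=0$. In round $t$, the \emph{aggregate score} of $j$ is $\sigma_j^t=x_j^{t-1}+\pi_j^t$. The representative $\repr(t)$ is the candidate with the highest aggregate score, ties being broken by a fixed order. Put $w_j^t=1$ if $\repr(t)=j$ and $w_j^t=0$ otherwise. \emph{Frege's method} is given by
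\[
x_j^t=\sigma_j^t-c_tw_j^t,\qquad\text{where}\qquad c_t=\Big\lfloor\frac1m\sum_{k\in C}\sigma_k^t\Big\rfloor .
\]
Scores never become negative, because the winner has at least the average score. The number of wins, the \emph{quota} and the \emph{deviation} of $j$ at time $T$ are
\[
\rho_j(T)=\sum_{t=1}^Tw_j^t,\qquad q_j(T)=\sum_{t=1}^Tp_j^t,\qquad \Delta_j(T)=\rho_j(T)-q_j(T).
\]
For a given size sequence, the \emph{worst-case deviation} $D(T)$ is the maximum of $|\Delta_j(T)|$ over all profiles and all candidates.

\begin{definition}\label{def:prop}
Frege's method is \emph{proportional in the long run} for a size sequence if, for every profile in which all limits $p_j^*=\lim_{T\to\infty}q_j(T)/T$ exist, we have $\lim_{T\to\infty}\rho_j(T)/T=p_j^*$ for all $j\in C$.
\end{definition}

In these terms, Theorem~1 of \citet{hll} says that the method is proportional in the long run for constant size sequences. Bounded sizes do not suffice, even if opinions never change.

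\begin{example}\label{ex:alternate}
There are two candidates, and the number of voters alternates between $5$ and $20$. In every round, $a$ receives four fifths of the votes and $b$ one fifth. Table~\ref{tab:alternate} shows that round~$9$ repeats round~$5$. Thus $b$ wins one quarter of the elections in the long run. The reason is that $b$ wins only in the rounds in which winning is cheap.
\end{example}

\begin{table}
\[
\begin{array}{crrrcr}
\toprule
\text{time }t & n_t & \sigma_a^t & \sigma_b^t & \repr(t) & c_t\\
\midrule
1 & 5 & \mathbf{4} & 1 & a & 2\\
2 & 20 & \mathbf{18} & 5 & a & 11\\
3 & 5 & \mathbf{11} & 6 & a & 8\\
4 & 20 & \mathbf{19} & 10 & a & 14\\
5 & 5 & 9 & \mathbf{11} & b & 10\\
6 & 20 & \mathbf{25} & 5 & a & 15\\
7 & 5 & \mathbf{14} & 6 & a & 10\\
8 & 20 & \mathbf{20} & 10 & a & 15\\
9 & 5 & 9 & \mathbf{11} & b & 10\\
\bottomrule
\end{array}
\]
\caption{An electorate of alternating size (Example~\ref{ex:alternate}). The winner's score is in bold.}
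\label{tab:alternate}
\end{table}

Changes of size can do harm in two ways. Any change alters the value of the stored votes. In addition, after a very steep fall the stored votes can outweigh the new ones for many rounds. The following definition accounts for both effects.

\begin{definition}\label{def:vol}
Put $n_0=0$. The \emph{relative change} in round $t\ge1$ is
\[
\delta_t=\frac{|n_t-n_{t-1}|}{\max(n_t,n_{t-1})}.
\]
Round $t$ is \emph{overshadowed} if $n_s>4^{t-s}n_t$ for some $s<t$. Let $v_t=1$ if round $t$ is overshadowed and $v_t=\delta_t$ otherwise. The \emph{volatility} up to time $T$ is $V(T)=\sum_{t=1}^Tv_t$.
\end{definition}

Note that $v_1=1$ and $\delta_t\le v_t\le1$. A set $Z$ of rounds has \emph{density zero} if $|Z\cap[1,T]|=o(T)$. Thus $V(T)=o(T)$ means that the mean of the relative changes tends to zero and that the overshadowed rounds have density zero.

\section{Proportionality Guarantees for Varying Electorates}\label{sec:upper}

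Our first guarantee holds at every point in time and makes no assumption on sizes or ballots.

\newcommand{\thmupper}{For every size sequence and every $T\ge1$, Frege's method satisfies $D(T)\le32\,m\,V(T)$.}
\begin{theorem}\label{thm:upper}
\thmupper
\end{theorem}

The proof does not wait for the cost of winning to stabilize. It uses instead that the total retained score always moves towards $(m-1)n_t$ and, despite the rounding, never passes this value.

If the sizes are non-decreasing, no round is overshadowed and
\[
V(T)=1+\sum_{t=2}^T\Big(1-\frac{n_{t-1}}{n_t}\Big)\le1+\ln\frac{n_T}{n_1}.
\]
In this case we can give the best constants.

\newcommand{\thmmonotone}{If the size sequence is non-decreasing, then for every profile, every $j\in C$ and every $T\ge1$, Frege's method satisfies
\[
-\frac m2\,V(T)\;\le\;\rho_j(T)-q_j(T)\;\le\;(m-1)\,V(T).
\]
For each $m\ge2$, neither $\frac m2$ nor $m-1$ can be replaced by a smaller number, even if sizes and vote shares are constant.}
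\begin{theorem}\label{thm:monotone}
\thmmonotone
\end{theorem}

For a constant size $n$, the proof of \citet{hll} bounds the deviation in terms of the time that the cost of winning needs to stabilize. This time grows with $n$, and it is $184$ rounds for Frege's own parameters $m=25$ and $n=1000$. By Theorem~\ref{thm:monotone}, the deviation for $m=25$ stays between $-12.5$ and $24$, whatever the value of $n$. The next example shows that the constants are optimal.

\begin{example}\label{ex:sharp}
Let $\lambda=1-1/m$, and take $T\ge m$ so large that $\theta=1-2\lambda^T$ is positive. Consider a constant size $n$ for which the shares below give integer numbers of votes. The total $A_t=\sum_k\sigma_k^t$ satisfies $A_1=n$ and $A_t\ge\lambda A_{t-1}+n$. As $1-\lambda^t$ is concave in $t$, we get
\[
A_t\ge mn(1-\lambda^t)>mn\,\theta t/T\qquad\text{for }1\le t\le T.
\]
First give every candidate other than $a$ the share $\theta/T$, and give $a$ the rest. Up to time $T$ all other candidates stay strictly below the average score. Hence $a$ always wins, and $\Delta_a(T)=(m-1)\theta$. Next give $b$ the share $m\theta/(2T)$ and $a$ the rest. Up to time $T$ candidate $b$ holds less than half of the total and never wins, so $\Delta_b(T)=-m\theta/2$. In both cases $V(T)=1$, and $\theta\to1$ as $T\to\infty$.

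Since the inequality for $A_t$ is strict, either construction can be run again with an electorate so much larger that the leftover scores do not affect the winners. After $k$ runs the volatility is at most $k$ and the deviation is $k$ times as large.
\end{example}

\section{The Limits of Carrying Over Votes}\label{sec:lower}

One might hope that a better choice of the cost of winning would remove the dependence on volatility. We show that this is impossible in a wide class of methods.

\begin{definition}
A \emph{carry-over method} is defined like Frege's method, except that $c_t$ may be any non-negative real number that is determined by the size sequence and by $\repr(1),\dots,\repr(t)$. We require that no score ever becomes negative.
\end{definition}

The cost may thus depend on future sizes. Frege's method is a carry-over method, because its total score, and hence its cost, depends on the sizes alone. Deviations are defined for carry-over methods as before.

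\newcommand{\thmlower}{For every carry-over method, every size sequence and every $T\ge1$,
\[
D(T)\ge\frac{V(T)-2}{42}.
\]
Moreover, if $V(T)$ is not $o(T)$, then there are a profile and a candidate $j$ for which $\Delta_j(T)$ is not $o(T)$.}
\begin{theorem}\label{thm:lower}
\thmlower
\end{theorem}

The idea is to move some votes of a candidate from one round to later rounds of a different size, without changing any winner. This changes the quota but not the number of wins, so the method cannot be accurate for both profiles.

Theorems~\ref{thm:upper} and~\ref{thm:lower} together show that, for fixed $m$, the quantity $1+D(T)$ for Frege's method has the order of $V(T)$, uniformly over all size sequences. For example, $D(T)=\Theta(\log T)$ if $n_t=t$, and $D(T)=\Theta(\sqrt T)$ if $n_t=\lceil e^{\sqrt t}\rceil$. Each of the two bounds has the right order in $m$. For the upper bound this follows from Example~\ref{ex:sharp}. For the lower bound, take $n_t=2^t$, where $D(T)\le T\le2V(T)$.

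\section{A Characterization of Long-Run Proportionality}\label{sec:char}

We can now state the main result.

\newcommand{\thmmain}{For Frege's method with $m\ge2$ candidates and any size sequence, the following are equivalent:
\begin{enumerate}[label=(\alph*),nosep]
\item $V(T)=o(T)$;
\item $\rho_j(T)-q_j(T)=o(T)$ for every profile and every $j\in C$;
\item the method is proportional in the long run.
\end{enumerate}}
\begin{theorem}\label{thm:main}
\thmmain
\end{theorem}

In particular, the answer does not depend on the number of candidates. The implication from (c) to (a) does not follow from Theorem~\ref{thm:lower}, because the profiles constructed there need not have convergent mean shares. To obtain convergence, we show that different histories can be steered to identical scores, and we then splice several profiles together.

\newcommand{\corcases}{The following statements hold for Frege's method.
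\begin{enumerate}[label=(\roman*),nosep]
\item For bounded sizes, it is proportional in the long run if and only if the rounds in which the size changes have density zero.
\item For non-decreasing sizes with bounded ratios $n_{t+1}/n_t$, it is proportional in the long run if and only if $\ln n_T=o(T)$. The ``if'' part needs no bound on the ratios.
\item $D(T)$ is bounded if and only if the size sequence is eventually constant.
\end{enumerate}}
\begin{corollary}\label{cor:cases}
\corcases
\end{corollary}

In general, overshadowed rounds cannot be left out of the condition.

\begin{example}
Let $n_t=4^t$ if $t$ is a power of two, and $n_t=1$ otherwise. The size changes only on a set of density zero, so the mean of the relative changes tends to zero. However, every round that is not a power of two is overshadowed. Hence Frege's method is not proportional in the long run.
\end{example}

The counterexamples behind Theorem~\ref{thm:main} use vote shares that converge only in the mean. If the electorate never shrinks, proportionality already fails for shares that converge in the ordinary sense. This extends the doubling example of \citet{hll} to all non-decreasing sequences that violate condition~(a).

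\newcommand{\propfixed}{Suppose that the sizes are non-decreasing and $\eta=\limsup_{T\to\infty}V(T)/T>0$. Let $0<p<\eta/m^3$, and in each round give $\lfloor pn_t\rfloor$ votes to candidate $b$ and the rest to candidate $a$. Then $p_b^t\to p$, but under Frege's method $\rho_b(T)/T$ does not converge to $p$.}
\begin{proposition}\label{prop:fixed}
\propfixed
\end{proposition}

\section{Conclusions and Discussion}\label{sec:disc}

We have determined the electorates for which Frege's method guarantees proportionality in the long run and, for fixed $m$, the order of growth of its worst-case deviation.

\subsection*{Stable constituencies}
Frege wanted constituencies to change as little as possible \citep[see][]{hll}. Theorem~\ref{thm:main} says how much change his method can bear. Slow growth is harmless in the long run, while persistent fluctuation is not, although small fluctuations cause only a correspondingly small distortion. By Theorem~\ref{thm:lower}, no carry-over method has property~(b) for a size sequence for which Frege's method lacks it. This supports the decision of \citet{hll} to normalize the votes in their modified method, rather than merely to adjust the cost.

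\subsection*{Open questions}
Our two general bounds differ by a factor of order $m$. This cannot be avoided in terms of $V(T)$, but a finer measure that depends on $m$ might determine $D(T)$ up to an absolute constant. We also do not know whether condition~(a) remains necessary for non-monotone sizes if the vote shares themselves are required to converge. Finally, we have not treated changing sets of candidates or Frege's provisions for transferring votes.

\newpage
\appendix

\section{Proofs of Section~\ref{sec:upper}}

Throughout the appendix we write $h=m-1$, $\lambda=h/m$ and $y^+=\max(y,0)$. Let $R_t=\sum_jx_j^t$ be the total retained score under Frege's method. Then $R_0=0$ and
\begin{equation}\label{eq:R}
R_t=R_{t-1}+n_t-c_t=\lceil\lambda(R_{t-1}+n_t)\rceil .
\end{equation}
Writing $R_{t-1}+n_t=mc_t+r$ with $0\le r\le h$, we see that
\begin{equation}\label{eq:Rc}
hc_t\le R_t\le h(c_t+1).
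\end{equation}
From $x_j^t-x_j^{t-1}=n_tp_j^t-c_tw_j^t$ and \eqref{eq:R} we obtain
\begin{equation}\label{eq:basic}
n_t(w_j^t-p_j^t)=w_j^t(R_t-R_{t-1})-(x_j^t-x_j^{t-1}).
\end{equation}

We use two envelopes of the size sequence. Let $\mu=1-\frac1{5m}$, $E_0=M_0=0$, and
\[
E_t=\max(n_t,\mu E_{t-1}),\qquad M_t=\max(n_t,M_{t-1}/4).
\]
Then $n_t\le M_t\le E_t$, and round $t$ is overshadowed exactly if $M_t>n_t$. We call round $t$ a \emph{peak} if $E_t=n_t$. Round $1$ is a peak, and no peak is overshadowed.

\begin{lemma}\label{lem:pool}
For all $t\ge1$, the number $R_t$ lies weakly between $R_{t-1}$ and $hn_t$, and
\[
R_t\le\tfrac52h\mu E_t\le\tfrac52h\min(E_t,E_{t+1}).
\]
\end{lemma}

\begin{proof}
The number $\lambda(R_{t-1}+n_t)=\lambda R_{t-1}+(1-\lambda)hn_t$ is a convex combination of two integers, so its ceiling lies between them. It is also a multiple of $1/m$, so rounding up adds at most $\lambda$. By induction $R_{t-1}\le\frac52h\mu E_{t-1}\le\frac52hE_t$. Since $1\le n_t\le E_t$, it follows that
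\[
R_t\le\lambda(R_{t-1}+n_t+1)\le\lambda\big(\tfrac52h+2\big)E_t=\tfrac52h\mu E_t .
\]
Finally, $\mu E_t\le E_{t+1}$ by definition.
\end{proof}

\begin{lemma}\label{lem:variation}
For all $T\ge1$,
\[
\sum_{t=2}^T\Big(1-\frac{E_{t-1}}{E_t}\Big)^+\le V(T)-1
\qquad\text{and}\qquad
\sum_{t=2}^T\Big(1-\frac{E_t}{E_{t-1}}\Big)^+\le3V(T).
\]
\end{lemma}

\begin{proof}
If $E_t>E_{t-1}$, then $E_t=n_t$, and so $1-E_{t-1}/E_t\le1-n_{t-1}/n_t\le v_t$. As $v_1=1$, the first inequality follows.

For the second, let $g_t=\ln(E_t/M_t)\ge0$, so that $g_1=0$. For $t\ge2$ we have
\[
\Big(\ln\frac{E_{t-1}}{E_t}\Big)^++g_t-g_{t-1}\le\Big(\ln\frac{M_{t-1}}{M_t}\Big)^+ .
\]
Indeed, if $E_t\le E_{t-1}$, the left side equals $\ln(M_{t-1}/M_t)$. Otherwise $E_t=n_t=M_t$, and the left side equals $-g_{t-1}\le0$. We sum over $t$ and use $1-y\le\ln(1/y)$. It then suffices to show that $\sum_{t=2}^T(\ln(M_{t-1}/M_t))^+\le3V(T)$.

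Every term of this sum is at most $\ln4$. If $t-1$ or $t$ is overshadowed, charge the term to such a round. Each overshadowed round is charged at most $2\ln4<3$. If neither is overshadowed and the term is positive, it equals $\ln(n_{t-1}/n_t)=-\ln(1-\delta_t)$ with $\delta_t\le\frac34$. By convexity this is at most $2\delta_t=2v_t$.
\end{proof}

\begin{lemma}\label{lem:abel}
Let $y_0=0$ and $0\le y_t\le\kappa\min(E_t,E_{t+1})$ for all $t\ge1$. Then
\[
-3\kappa V(T)\le\sum_{t=1}^T\frac{y_t-y_{t-1}}{E_t}\le\kappa V(T).
\]
\end{lemma}

\begin{proof}
By summation by parts, the sum equals
\[
\frac{y_T}{E_T}+\sum_{t=2}^Ty_{t-1}\Big(\frac1{E_{t-1}}-\frac1{E_t}\Big).
\]
The first term lies in $[0,\kappa]$. The term with index $t$ lies between $-\kappa(1-E_t/E_{t-1})^+$ and $\kappa(1-E_{t-1}/E_t)^+$. Now apply Lemma~\ref{lem:variation}.
\end{proof}

\medskip
\noindent\textbf{Theorem~\ref{thm:upper}.}\ \ \thmupper

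\begin{proof}
Fix a profile and a candidate $j$, and write $V=V(T)$. By \eqref{eq:basic},
\[
\Delta_j(T)=\sum_{t=1}^T(w_j^t-p_j^t)\Big(1-\frac{n_t}{E_t}\Big)
+\sum_{t=1}^Tw_j^t\,\frac{R_t-R_{t-1}}{E_t}
-\sum_{t=1}^T\frac{x_j^t-x_j^{t-1}}{E_t}.
\]
We bound the absolute values of the three sums.

The first is at most the number of rounds up to $T$ that are not peaks. Each such round has $1-E_t/E_{t-1}=\frac1{5m}$. By Lemma~\ref{lem:variation} there are at most $15mV$ of them.

For the second, put $G_t=|R_t-hn_t|$, so that $G_0=0$. Since $R_t$ lies between $R_{t-1}$ and $hn_t$,
\[
|R_t-R_{t-1}|=|R_{t-1}-hn_t|-G_t\le G_{t-1}-G_t+h|n_t-n_{t-1}|.
\]
As $\mu\ge\frac9{10}$, we have $G_t\le\max(R_t,hn_t)\le\frac52h\mu E_t$. So Lemma~\ref{lem:abel} applies to $G_t$ with $\kappa=\frac52h$. Also $|n_t-n_{t-1}|=\delta_t\max(n_t,n_{t-1})\le v_tE_t/\mu$. Hence the second sum is at most $(\frac{15}2+\frac{10}9)hV$ in absolute value.

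For the third, $0\le x_j^t\le R_t$, so Lemmas~\ref{lem:pool} and~\ref{lem:abel} give the bound $\frac{15}2hV$. The three bounds add up to less than $32mV$.
\end{proof}

\medskip
\noindent\textbf{Theorem~\ref{thm:monotone}.}\ \ \thmmonotone

\begin{proof}
Here $E_t=n_t$. By Lemma~\ref{lem:pool} and induction, $R_{t-1}\le R_t\le hn_t$. Hence $c_t\le n_t$, and the aggregate scores in round $t$ sum to at most $mn_t$.

Let $y_t=R_t-x_j^t\in[0,hn_t]$. By \eqref{eq:basic} we have $w_j^t-p_j^t\le(y_t-y_{t-1})/n_t$. Lemma~\ref{lem:abel} with $\kappa=h$ gives $\Delta_j(T)\le hV(T)$.

For the other bound, put
\[
\varphi_t=\min\Big(\frac{x_j^t}{n_t},\frac m2\Big),\qquad
\psi_t=\min\Big(\frac{x_j^{t-1}}{n_t},\frac m2\Big).
\]
We claim that $p_j^t-w_j^t\le\varphi_t-\psi_t$. If $j$ loses round $t$, then $j$ holds at most half of the total. Thus $x_j^{t-1}\le x_j^t\le mn_t/2$, and the claim holds with equality. If $j$ wins, then $x_j^t/n_t\ge x_j^{t-1}/n_t+p_j^t-1$, and the claim follows because $p_j^t-1\le0$.

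Furthermore $\psi_1=0$, and $\psi_t\ge(1-\delta_t)\varphi_{t-1}\ge\varphi_{t-1}-\frac m2\delta_t$ for $t\ge2$. Summing the claim gives
\[
-\Delta_j(T)\le\varphi_T+\frac m2\sum_{t=2}^T\delta_t\le\frac m2V(T).
\]
Optimality was shown in Example~\ref{ex:sharp}.
\end{proof}

\section{Proofs of Section~\ref{sec:lower}}

Fix two candidates $a$ and $b$. A profile is \emph{binary} if only $a$ and $b$ receive votes, and a \emph{history} is a finite initial part of a binary profile. Such a profile is specified by the votes for $b$. Under a carry-over method the other candidates then keep the score $0$ and never win, since $a$ or $b$ has a positive aggregate score in every round.

\begin{lemma}\label{lem:exchange}
Consider a carry-over method. Let $\tau,L\ge1$, and let $k_1,\dots,k_L$ be integers with $0\le k_i\le n_{\tau+i}$ and $K=\sum_ik_i\le n_\tau/2^L$. Every history up to round $\tau-1$ has two binary continuations through the window $[\tau,\tau+L]$ that have the same winners and the same total number of votes for $b$, and whose values of $q_b(\tau+L)$ differ by
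\begin{equation}\label{eq:gain}
\Big|\sum_{i=1}^Lk_i\Big(\frac1{n_{\tau+i}}-\frac1{n_\tau}\Big)\Big| .
\end{equation}
\end{lemma}

\begin{proof}
The winners before round $t$ determine all costs paid before round $t$. Given these winners, $b$ therefore wins round $t$ exactly if the cumulative number of votes for $b$ reaches a certain threshold. By induction on $t$ we obtain a sandwich property: if two continuations have the same winners in rounds $\tau,\dots,t$, and in each of these rounds the cumulative vote for $b$ in a third continuation lies between theirs, then the third has these winners too.

For $0\le k\le n_\tau$, let $P_k$ give $b$ exactly $k$ votes in round $\tau$ and none in the rest of the window. Classify the values of $k$ by the winners of $P_k$ in rounds $\tau,\dots,\tau+L-1$. There are at most $2^L$ classes, and each is an interval by the sandwich property. As $n_\tau+1>2^LK$, some class contains both $k$ and $k+K$ for some $k$.

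Let $P'$ give $b$ exactly $k$ votes in round $\tau$ and $k_i$ votes in round $\tau+i$. It is sandwiched between $P_k$ and $P_{k+K}$, so it has their winners up to round $\tau+L-1$. In round $\tau+L$ its cumulative vote equals that of $P_{k+K}$, so these two also have the same last winner. Their quotas differ by \eqref{eq:gain}.
\end{proof}

We call \eqref{eq:gain} the \emph{gain} of the window. The two continuations end with the same scores and the same list of winners. We can therefore apply the lemma successively to any family of disjoint windows, using equal ballots outside the windows and always giving the larger quota to the first profile. This yields two binary profiles with the same winners. At any time $T$ that is outside the windows or at the end of one,
\begin{equation}\label{eq:pair}
\text{their values of $\Delta_b(T)$ differ by the total gain of the windows in $[1,T]$.}
\end{equation}
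We use two kinds of windows.

\paragraph{Short windows.}
For $t\ge2$ with $n_{t-1}\ge2$, take $\tau=t-1$, $L=1$ and
\[
k_1=\min(\lfloor n_{t-1}/2\rfloor,n_t)\ge\tfrac13\min(n_{t-1},n_t).
\]
The gain is $k_1\delta_t/\min(n_{t-1},n_t)\ge\delta_t/3$. The short windows with even $t$ are disjoint, and so are those with odd $t$. Let $U(T)$ be the sum of $\delta_t$ over all $2\le t\le T$ with $n_{t-1}\ge2$. The only other rounds with $\delta_t>0$ are round $1$ and those with $n_{t-1}=1<n_t$. Between any two of the latter the size drops to $1$, and this drop contributes at least $\frac12$ to $U$. So there are at most $1+2U(T)$ of them up to time $T$, and
\begin{equation}\label{eq:U}
\sum_{t=1}^T\delta_t\le2+3U(T).
\end{equation}

\paragraph{Long windows.}
Suppose that rounds $\tau+1,\dots,\tau+L$ are overshadowed and round $\tau$ is not. Then
\begin{equation}\label{eq:run}
n_{\tau+i}<M_{\tau+i}=4^{-i}n_\tau\qquad\text{for }1\le i\le L.
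\end{equation}
In particular, every run of overshadowed rounds is finite. Take $k_i=n_{\tau+i}$ for $i\ge(L+1)/2$ and $k_i=0$ otherwise. Then $K\le\frac43\cdot2^{-L-1}n_\tau\le n_\tau/2^L$. At least $L/2$ indices contribute $1-n_{\tau+i}/n_\tau\ge\frac34$ each, so the gain is at least $3L/8$. Long windows that belong to different maximal runs are disjoint.

\medskip
\noindent\textbf{Theorem~\ref{thm:lower}.}\ \ \thmlower

\begin{proof}
Let $S(T)$ be the number of overshadowed rounds up to $T$. Applying \eqref{eq:pair} to the short windows in $[1,T]$ of the better parity gives $2D(T)\ge U(T)/6$. Applying it to the long windows of the maximal runs within $[1,T]$ gives $2D(T)\ge3S(T)/8$. By \eqref{eq:U},
\[
V(T)\le2+3U(T)+S(T)\le2+\big(36+\tfrac{16}3\big)D(T)\le2+42D(T).
\]

If $V(T)$ is not $o(T)$, then the same is true of $S(T)$, of the even part of $U(T)$, or of its odd part. The ratio of this quantity to $T$ then fails to tend to zero along the last rounds of the corresponding windows. (For $S$, note that $S(T)/T$ is non-decreasing during a run and non-increasing between runs.) Apply \eqref{eq:pair} to this infinite family of windows. For at least one of the two profiles, $\Delta_b(T)$ is not $o(T)$.
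\end{proof}

\section{Proofs of Section~\ref{sec:char}}

We return to Frege's method. In a binary profile, the scores after round $t$ are determined by the \emph{state} $x_b^t\in\{0,\dots,R_t\}$. Later winners depend on the history only through this state.

A \emph{spell} consists of a peak and all subsequent rounds before the next peak. During a spell $E_t$ decreases geometrically, while $E_t\ge1$. Hence the spells are finite, and they partition the rounds.

\begin{lemma}\label{lem:spells}
Suppose that Frege's method is proportional in the long run. If a set $Z$ of rounds has density zero, then so does the union $\overline Z$ of the spells that meet $Z$.
\end{lemma}

\begin{proof}
Consider a spell $[\tau,t]$ with $L=t-\tau+1$ rounds, and any history up to round $\tau-1$. Give $b$ exactly $k\in\{0,\dots,n_\tau\}$ votes in round $\tau$ and none in the rest of the spell. Then
\[
x_b^{\tau-1}+k-\sum_{s=\tau}^tc_sw_b^s=x_b^t\in[0,R_t].
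\]
So each sequence of winners in the spell arises from at most $R_t+1$ values of $k$. By Lemma~\ref{lem:pool}, $R_t+1\le3m\mu E_t=3m\mu^Ln_\tau$. Hence at least $\mu^{-L}/(3m)$ different sequences arise.

Let $W$ be the largest number of wins of $b$ in these sequences, and let $z=\frac1{5m}=1-\mu$. Then
\[
\frac{\mu^{-L}}{3m}\le\sum_{i\le W}\binom Li\le z^{-W}(1+z)^L .
\]
As $\mu(1+z)=1-z^2$, taking logarithms gives $W\ln(5m)\ge z^2L-\ln(3m)$. Thus for a suitable $k$, candidate $b$ wins at least $\gamma L-1$ rounds of the spell, where $\gamma=z^2/\ln(5m)>0$.

Make such a choice successively in every spell that meets $Z$, and give all other votes to $a$. The number $N(T)$ of these spells that start by time $T$ is at most $|Z\cap[1,T]|+1=o(T)$. So $q_b(T)\le N(T)=o(T)$, and proportionality gives $\rho_b(T)=o(T)$. If $T$ is the last round of a spell, then
\[
\gamma\,|\overline Z\cap[1,T]|\le\rho_b(T)+N(T)=o(T).
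\]
Between the ends of two consecutive spells the ratio $|\overline Z\cap[1,T]|/T$ is monotone. It therefore tends to zero along all $T$.
\end{proof}

We say that two histories can be \emph{merged by time $t$} if they have binary continuations with the same state after round $t$.

\begin{lemma}\label{lem:merge}
If $\tau<t$ and $\sum_{s=\tau+1}^tn_s\ge R_\tau$, then any two histories up to round $\tau$ can be merged by time $t$.
\end{lemma}

\begin{proof}
Let $X_s$ and $X_s'$ be the sets of states that the two histories can reach after round $s$. Suppose that $X_t$ and $X_t'$ are disjoint. Then $X_s$ and $X_s'$ are disjoint for all $\tau\le s\le t$.

For $\tau<s\le t$, the possible values of $\sigma_b^s$ form the sets $Y=X_{s-1}+\{0,\dots,n_s\}$ and $Y'=X'_{s-1}+\{0,\dots,n_s\}$. They are disjoint, since $\sigma_b^s$ determines the next state. Moreover $|Y|\ge|X_{s-1}|+n_s$ and $|Y'|\ge|X'_{s-1}|+n_s$. The next state is $\sigma_b^s$ if $\sigma_b^s$ is below a threshold that depends only on $s$, and it is $\sigma_b^s-c_s$ otherwise. This map is injective on each of its two pieces, and the images of the pieces share at most $c_s$ integers. Therefore
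\[
|X_s\cup X_s'|\ge|X_{s-1}\cup X'_{s-1}|+2n_s-c_s .
\]
By \eqref{eq:R}, the non-negative number $R_s+1-|X_s\cup X_s'|$ thus drops by at least $n_s$ in round $s$. At time $\tau$ it equals $R_\tau-1$. This contradicts the hypothesis.
\end{proof}

\begin{lemma}\label{lem:peakmerge}
There is an integer $K_0\ge1$, depending only on $m$, with the following property. If $u\ge m$ and $t\ge u+K_0$ is a peak, then any two histories up to round $u$ can be merged by time $t$.
\end{lemma}

\begin{proof}
By \eqref{eq:R} and induction, $R_s\ge\min(s,h)$. For $\tau\ge m$ we thus have $c_\tau\ge1$, and so $R_\tau\le2hc_\tau$ by \eqref{eq:Rc}.

Let $t>u$ be a peak, and suppose that two histories up to round $u$ cannot be merged by time $t$. Put $F_\tau=R_\tau+\sum_{s=\tau+1}^tn_s$. By Lemma~\ref{lem:merge}, $F_\tau<2R_\tau\le4mc_\tau$ for all $u\le\tau<t$. For $u<\tau<t$, equation \eqref{eq:R} then gives $F_{\tau-1}=F_\tau+c_\tau\ge(1+\frac1{4m})F_\tau$. Since $F_{t-1}\ge n_t=E_t\ge\mu^{t-u}E_u$, Lemma~\ref{lem:pool} yields
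\[
\Big(1+\frac1{4m}\Big)^{t-u-1}\mu^{t-u}E_u\le F_u<2R_u\le5hE_u .
\]
As $(1+\frac1{4m})\mu=1+\frac{m-1}{20m^2}>1$, this bounds $t-u$ in terms of $m$.
\end{proof}

\medskip
\noindent\textbf{Theorem~\ref{thm:main}.}\ \ \thmmain

\begin{proof}
Theorem~\ref{thm:upper} shows that (a) implies (b), and (b) clearly implies (c). Assume (c). We first prove that
\begin{equation}\label{eq:goal}
\sum_{t=1}^T\delta_t=o(T).
\end{equation}
Suppose not. By \eqref{eq:U} we can fix a parity such that the total gain $\Gamma(T)$ of the short windows of this parity in $[1,T]$ is not $o(T)$. We construct a profile that contradicts (c).

\medskip\noindent\emph{Step 1: blocks.}
For $u\ge m$, let $f(u)$ be the first peak at or after time $u+K_0$. By Lemma~\ref{lem:peakmerge}, any three histories up to round $u$ can be continued to a common state at time $f(f(u))$.

If $Z\subseteq[m,\infty)$ has density zero, then so does $\bigcup_{u\in Z}[u,f(u)]$. This follows from Lemma~\ref{lem:spells}, because each interval $[u,f(u)-1]$ is covered by the spells that meet $Z+\{0,\dots,K_0\}$. Let $Z$ be the set of perfect squares that are at least $m$. Applying the observation to $Z$ and then to $f(Z)$, we see that $\bigcup_{u\in Z}[u,f(f(u))]$ has density zero.

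Put $t_0=0$. For $i\ge1$, let $u_i$ be the least element of $Z$ with $u_i\ge t_{i-1}$, and let $t_i=f(f(u_i))$. The $i$th \emph{block} $(t_{i-1},t_i]$ consists of the \emph{body} $(t_{i-1},u_i]$ and the non-empty \emph{tail} $(u_i,t_i]$. The union of the tails has density zero, so $t_i-u_i=o(t_i)$. Also $u_i-t_{i-1}=O(\sqrt{t_i})$. Hence $t_i/t_{i-1}\to1$, and the greatest length $\ell(T)$ of a block that meets $[1,T]$ is $o(T)$.

\medskip\noindent\emph{Step 2: four profiles.}
Block by block, we construct binary profiles $P^a,P^b,P^1,P^2$ that have a common state at every time $t_i$. In the body, $P^a$ gives all votes to $a$, and $P^b$ gives all votes to $b$. The profiles $P^1$ and $P^2$ are obtained from Lemma~\ref{lem:exchange} on all short windows of the chosen parity that lie within the body, with $P^1$ taking the larger quota. They agree in all other rounds. At time $u_i$ there are at most three different states, and we use the tail to merge them.

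In $P^a$, candidate $b$ receives votes only in tails. So $q_b(T)=o(T)$, and (c) gives $\rho_b(T)=o(T)$. The same holds for $a$ in $P^b$. Consequently,
\begin{equation}\label{eq:pure}
\sum_{t=1}^T|w_b^t-p_b^t|=o(T)\qquad\text{in both $P^a$ and $P^b$.}
\end{equation}
A short window that does not lie within a body meets a tail. Thus the values of $\Delta_b(t_i)$ in $P^1$ and $P^2$ differ by $\Gamma(t_i)-o(t_i)$. This is not $o(t_i)$, since $\Gamma$ is non-decreasing and $t_i/t_{i-1}\to1$. Choose $P\in\{P^1,P^2\}$ such that $\Delta_b(t_i)$ is not $o(t_i)$ in $P$.

\medskip\noindent\emph{Step 3: splicing.}
Colour the blocks in order, red or blue, each time using a colour that has so far covered no more rounds than the other. Up to any time $T$, the numbers of red and blue rounds differ by at most $\ell(T)$. In any subinterval of $[1,T]$ they thus differ by at most $2\ell(T)$. In $P$, the sum $\Delta_b(t_i)=\sum_{t\le t_i}(w_b^t-p_b^t)$ splits into a red and a blue part. Renaming the colours if necessary, we may assume that the red part is not $o(t_i)$.

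Define a profile $Q$ inductively, writing $e(T)=q_b(T)-T/2$ for $Q$. On red blocks, $Q$ follows $P$. On a blue block $(t_{i-1},t_i]$, it follows $P^a$ if $e(t_{i-1})\ge0$ and $P^b$ otherwise. All these profiles have the same states at the ends of blocks. So in each block $Q$ has the same winners as the profile it follows. By \eqref{eq:pure}, the blue rounds contribute $o(t_i)$ to $\Delta_b(t_i)$. Hence $\Delta_b(t_i)$ is not $o(t_i)$ in $Q$.

We claim that $e(T)=o(T)$. Suppose that $e(t_i)\ge0$, and let $k$ be least such that $e(t_k),\dots,e(t_i)$ are all non-negative. Then $e(t_k)\le\ell(t_i)$, because $k=0$ or $e(t_{k-1})<0$. In $(t_k,t_i]$ every blue round outside the tails lowers $e$ by $\frac12$, and no round raises it by more than $\frac12$. Therefore $e(t_i)$ is at most $2\ell(t_i)$ plus the number of tail rounds up to $t_i$, which is $o(t_i)$. The case $e(t_i)<0$ is symmetric. Within a block that meets $[1,T]$, the value of $e$ changes by at most $\ell(T)$. This proves the claim.

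In $Q$, the mean shares of $a$ and $b$ thus converge to $\frac12$ and all others are $0$, but $\rho_b(T)/T$ does not converge to $\frac12$. This contradicts (c) and proves \eqref{eq:goal}.

\medskip\noindent\emph{Step 4: overshadowed rounds.}
By \eqref{eq:run}, the first round $t$ of a maximal run of overshadowed rounds has $\delta_t>\frac34$. By \eqref{eq:goal}, these first rounds have density zero. A run contains no peak, so it lies within the spell of its first round. By Lemma~\ref{lem:spells}, the overshadowed rounds have density zero. Together with \eqref{eq:goal}, this gives (a).
\end{proof}

\medskip
\noindent\textbf{Corollary~\ref{cor:cases}.}\ \ \corcases

\begin{proof}
(i) If $n_t\le B$ for all $t$, every change of size has $\delta_t\ge1/B$, and every overshadowed round occurs at most $\log_4B$ rounds after a change. Now apply Theorem~\ref{thm:main}.

(ii) For a ratio $r=n_t/n_{t-1}\ge1$ we have $(\ln r)/r\le\delta_t\le\ln r$. No round is overshadowed, so Theorem~\ref{thm:main} applies again.

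(iii) By Theorems~\ref{thm:upper} and~\ref{thm:lower}, $D$ is bounded exactly if $V$ is. If $V$ is bounded, then $\sum_t\delta_t<\infty$. So $\ln n_t$ converges, and the integers $n_t$ are eventually constant. Conversely, an eventually constant sequence has only finitely many rounds with $v_t>0$.
\end{proof}

\medskip
\noindent\textbf{Proposition~\ref{prop:fixed}.}\ \ \propfixed

\begin{proof}
As $\eta>0$, we have $n_t\to\infty$. Hence $p_b^t\to p$ and $R_t\ge\lambda n_t\to\infty$. Recall that $R_{t-1}\le R_t\le hn_t$ for non-decreasing sizes, and put $\varepsilon_t=1-R_{t-1}/R_t\in[0,1]$. By \eqref{eq:R},
\[
R_t-R_{t-1}\ge\frac{hn_t-R_{t-1}}m\ge\frac{h(n_t-n_{t-1})}m,
\]
so $\varepsilon_t\ge\delta_t/m$. By \eqref{eq:Rc} we have $hc_t/R_t\to1$, and therefore $hn_t/R_t=1+h\varepsilon_t+o(1)$ by \eqref{eq:R}. It follows that the numbers $z_t=hx_b^t/R_t-hp\in[-hp,h]$ satisfy
\begin{equation}\label{eq:z}
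z_t=(1-\varepsilon_t)z_{t-1}+p-w_b^t+o(1).
\end{equation}
If $b$ loses round $t$, then $z_t\ge\min(z_{t-1},0)+p-o(1)$. Hence $z_{t-1}\ge p-o(1)$ whenever $b$ has lost the $m$ rounds before round $t$. There are at most $m\rho_b(T)+m$ other rounds $t\le T$, and for these we use $z_{t-1}\ge p-mp$. Summing \eqref{eq:z} gives
\[
pT-\rho_b(T)=\sum_{t=2}^T\varepsilon_tz_{t-1}+o(T)\ge\frac pm\,V(T)-m^2p\,\rho_b(T)-o(T).
\]
If $\rho_b(T)/T$ converged to $p$, we would obtain $0\ge p\eta/m-m^2p^2$, that is, $p\ge\eta/m^3$. This contradicts the choice of $p$.
\end{proof}

\end{document}
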